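\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sol}{\mathcal{S}}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for the Fixed-Point Subgradient
Splitting Method in Fractional Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the method of Prangprakhon and Nimana for minimizing the ratio of a
convex function to a concave function over the fixed-point set of a strongly
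quasi-nonexpansive operator. Their main theorem states that a bounded sequence
of iterates has a subsequence converging to a solution. We prove it by looking
only at steps where the squared distance to a solution drops by at most a
vanishing fraction of the step size. Along these steps, one inequality gives
both feasibility and optimality. The proof needs no case distinction, no
auxiliary convergence lemma and no square summability of the step sizes.
Like the original proof, it uses the boundedness of the search directions.
We show that this condition, which is implicit in the original, is necessary
for the conclusion. The same argument shows that every cluster point is a
solution, and it proves the convergence theorem for the adaptive variant.
\end{abstract}

\section{Introduction}

Fractional programming deals with objectives that are ratios, such as cost per
unit of output. When the feasible set is hard to project onto, it is often
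convenient to describe it as the fixed-point set of a computable operator.
Prangprakhon and Nimana \cite{PN25} studied the resulting problem
\begin{equation}\label{P}\tag{P}
\text{minimize}\quad \frac{f(x)}{g(x)}\qquad
\text{subject to}\quad x\in\fix T
\end{equation}
under the following assumptions, which we keep:
\begin{itemize}
\item[(A1)] $T:\R^k\to\R^k$ is $\rho$-strongly quasi-nonexpansive for some
$\rho>0$;
\item[(A2)] $f:\R^k\to\R$ is convex, and $f\ge0$ on $\im T$;
\item[(A3)] $g:\R^k\to\R$ is concave, and $0<g\le M$ on $\im T$ for some
constant $M$.
\end{itemize}
The solution set $\Sol$ of \eqref{P} is assumed to be nonempty, and $\theta^*$
denotes the optimal value.

\subsection{Existing Methods for Fractional Programming}

Dinkelbach's algorithm \cite{D67} repeatedly minimizes $f-\theta g$, where
$\theta$ is the current value of the ratio. Bo\c{t} and Csetnek \cite{BotC17}
replaced this subproblem by a proximal step for $f$ and a gradient step for
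$g$. Subgradients of $f-\theta g$ serve as search directions in the quasiconvex
subgradient method analyzed by Kiwiel \cite{K01}, which Hishinuma and Iiduka
\cite{HI20} extended to fixed-point constraints. The \emph{fixed-point
subgradient splitting method} (FSSM) of \cite{PN25} takes one subgradient step
for $f-\theta g$ and then applies $T$. Its convergence theorem,
\cite[Theorem~7]{PN25}, is the subject of this paper.

\subsection{Convergence Proofs with Fixed-Point Constraints}

For feasible iterates, the classical telescoping argument with nonsummable step
sizes, which goes back at least to Polyak \cite{P67}, produces a minimizing
subsequence. The iterates of the FSSM need not be feasible. One must therefore
find a subsequence along which the objective value and the fixed-point residual
are controlled at the same time.

The proof in \cite{PN25} follows the pattern of Iiduka \cite{I16}. It first
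bounds the lower limit of the objective values. It then distinguishes whether
or not the distances to the fixed points are eventually nonincreasing, and runs
a separate compactness argument in each case. The first case ends with Opial's
theorem, and the second relies on Maing\'e's lemma \cite[Lemma~3.1]{M08}.
Arunrat and Nimana \cite[Theorem~3.1]{AN26} recently used the same two cases
for bilevel fractional programs.

Another route first proves that the whole sequence approaches $\fix T$ and
then turns to optimality. Cegielski et al.\ \cite{CGRZ13} do this for
variational inequalities, using the quasi-shrinking operators of Yamada and
Ogura \cite{YO04}. Helou Neto and De Pierro \cite{HD09} give a related
framework for convex minimization. Step sizes that merely vanish and are
nonsummable, and conclusions about the distance to the solution set, are
familiar from these works.

Our proof keeps the residual inside the classical telescoping argument. After
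division by the step size $\eta_n$, the squared residual has weight
$\rho/\eta_n\to\infty$. It acts as a penalty, so the subsequence selected by
that argument is automatically asymptotically feasible. The idea of testing a
sequence only where it almost fails to decrease is also present in the lemmas
of Maing\'e \cite{M08} and of Saejung and Yotkaew \cite{SY12}.

\subsection{Contributions of the Paper}

\begin{enumerate}
\item \textbf{A Short Proof for the FSSM:} Lemma~\ref{lem-step} and
Theorem~\ref{thm-main} contain the entire proof of the main theorem. The
condition $\sum\eta_n^2<\infty$ is relaxed to $\eta_n\to0$.

\item \textbf{The Whole Sequence:} The same argument gives
$\dist(x^n,\Sol)\to0$ for the FSSM (Corollary~\ref{cor-dist}). It also proves
\cite[Theorem~11]{PN25} on the adaptive method (Theorem~\ref{thm-adaptive}).

\item \textbf{The Exact Scope:} The proof in \cite{PN25} treats the supremum
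$B$ of the squared norms of the search directions as finite. We state this
condition explicitly. The theorem is false without it, and it holds whenever
the conclusion does, so no valid instance is lost. We also show that the
corresponding statement for sums of ratios, \cite[Theorem~16]{PN25}, is false.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec-prelim} fixes the notation. Section~\ref{sec-method} treats
the FSSM in Subsection~\ref{sec-general} and its adaptive variant in
Subsection~\ref{sec-strong}. Section~\ref{sec-examples} contains the two
counterexamples and the necessity of $B<\infty$.

\section{Preliminaries}\label{sec-prelim}

We write $\fix T:=\{x:Tx=x\}$ and $\im T:=T(\R^k)$. Assumption (A1) means that
$\fix T\neq\emptyset$ and
\begin{equation}\label{sqne}
\|Ty-z\|^2+\rho\|Ty-y\|^2\le\|y-z\|^2
\qquad(y\in\R^k,\ z\in\fix T).
\end{equation}
The \emph{demi-closedness principle} for $T$ is the property that
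$y^n\to\bar x$ and $Ty^n-y^n\to0$ together imply $\bar x\in\fix T$. In
particular, it makes $\fix T$ closed.

The only results we quote are the following textbook facts; see
\cite[Proposition~16.20]{BC17} and \cite[Theorem~5.24]{B17}.

\begin{proposition}\label{prop-convex}
A convex function $\varphi:\R^k\to\R$ is continuous, has a subgradient at every
point, and has bounded subgradients on bounded sets. If $\varphi$ is
$\sigma$-strongly convex, then
$\varphi(z)\ge\varphi(x)+\langle v,z-x\rangle+\frac\sigma2\|z-x\|^2$
for all $x,z\in\R^k$ and $v\in\partial\varphi(x)$.
\end{proposition}

Since $\fix T\subset\im T$, we have $g>0$ on $\fix T$. Hence $f/g$ is
continuous at every fixed point. Throughout, $f'(x)\in\partial f(x)$ and
$h'(x)\in\partial(-g)(x)$ denote arbitrary subgradients.

\section{Fixed-Point Subgradient Splitting Method}\label{sec-method}

We first recall the method from \cite{PN25}.

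\begin{algo}[FSSM]
Choose step sizes $\eta_n>0$ and a point $x^1\in\R^k$ with $g(x^1)>0$. For
$n\ge1$, compute
\[
\theta_n:=\frac{f(x^n)}{g(x^n)},\qquad
d^n:=f'(x^n)+\theta_nh'(x^n),\qquad
y^n:=x^n-\eta_nd^n,\qquad
x^{n+1}:=Ty^n.
\]
\end{algo}

For $n\ge2$ we have $x^n\in\im T$, and so $\theta_n\ge0$. As in
\cite[Lemma~5]{PN25}, put
\[
B:=\sup_{n\ge1}\|d^n\|^2.
\]

\begin{remark}\label{rem-B}
The proof of \cite[Theorem~7]{PN25} uses $B$ as a finite constant, although the
statement does not list this condition. For a bounded sequence $\{x^n\}$,
Proposition~\ref{prop-convex} gives $B<\infty$ as soon as $\inf_n g(x^n)>0$.
This is automatic if $g>0$ on the closure of $\im T$, for example if $\im T$ is
closed. Subsection~\ref{sec-B} shows that, in general, $B<\infty$ is exactly the
condition under which the theorem is true.
\end{remark}

\subsection{General Convergence}\label{sec-general}

We start from the usual one-step estimate, which corresponds to
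\cite[Lemma~5]{PN25}.

\begin{lemma}\label{lem-step}
Let $x\in\im T$ and $\lambda>0$. Put $\theta:=f(x)/g(x)$,
$d:=f'(x)+\theta h'(x)$ and $y:=x-\lambda d$. Then, for every $z\in\Sol$,
\begin{equation}\label{step}
2\lambda g(z)(\theta-\theta^*)+\rho\|Ty-y\|^2
\le\|x-z\|^2-\|Ty-z\|^2+\lambda^2\|d\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Since $\theta\ge0$, the vector $d$ is a subgradient at $x$ of the convex
function $f-\theta g$, which vanishes at $x$. Hence
$\langle d,z-x\rangle\le f(z)-\theta g(z)=g(z)(\theta^*-\theta)$. Now insert
$\|y-z\|^2=\|x-z\|^2+2\lambda\langle d,z-x\rangle+\lambda^2\|d\|^2$ into
\eqref{sqne}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm-main}
Let $T$ satisfy the demi-closedness principle, and let $\sum\eta_n=\infty$ and
$\eta_n\to0$ (as is the case when $\sum\eta_n^2<\infty$). Then every bounded
FSSM sequence $\{x^n\}$ with $B<\infty$ has a subsequence converging to a point
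of $\Sol$.
\end{theorem}

\begin{proof}
Fix $z\in\Sol$ and put $a_n:=\|x^n-z\|^2$. For each $\varepsilon>0$ we have
$a_n-a_{n+1}\le\varepsilon\eta_n$ infinitely often, since otherwise
$\sum\eta_n=\infty$ would force $a_n\to-\infty$. So there are indices
$2\le n_1<n_2<\cdots$ with $a_{n_j}-a_{n_j+1}\le\eta_{n_j}/j$. By boundedness,
we may assume that $x^{n_j}\to\bar x$. Dividing \eqref{step} by the step size
gives
\begin{equation}\label{key}
2g(z)\,\theta_{n_j}+\frac{\rho}{\eta_{n_j}}\|Ty^{n_j}-y^{n_j}\|^2
\le 2g(z)\,\theta^*+\frac1j+B\eta_{n_j}.
\end{equation}
Both terms on the left are nonnegative, and the right side tends to
$2g(z)\theta^*$. Since $\eta_{n_j}\to0$ and $g(z)>0$, it follows that
\[
Ty^{n_j}-y^{n_j}\to0\qquad\text{and}\qquad
\limsup_{j\to\infty}\theta_{n_j}\le\theta^*.
\]
As $\|y^n-x^n\|\le\sqrt B\,\eta_n$, we have $y^{n_j}\to\bar x$, and
demi-closedness gives $\bar x\in\fix T$. By continuity,
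$f(\bar x)/g(\bar x)=\lim_j\theta_{n_j}\le\theta^*$. Thus $\bar x\in\Sol$.
\end{proof}

Nothing below is needed for Theorem~\ref{thm-main}. To go beyond it and control
the whole sequence, we use a variant of Maing\'e's last-index argument
\cite{M08}; compare also \cite{SY12}.

\begin{lemma}\label{lem-slow}
Let $a_n\ge0$, $\eta_n>0$ and $\sum\eta_n=\infty$. Call an infinite set
$J\subset\N$ \emph{slow} if $\limsup_{n\in J}(a_n-a_{n+1})/\eta_n\le0$. If
$a_{n+1}\to0$ as $n\to\infty$ in each slow set, then $a_n\to0$.
\end{lemma}

\begin{proof}
The selection at the start of the preceding proof produces a slow set. Adding
to it all $n$ with $a_{n+1}>a_n$ gives another slow set $J$. For $n>\min J$,
let $m(n)$ be the largest element of $J$ that is smaller than $n$. Then
$m(n)\to\infty$ and $a_n\le a_{m(n)+1}\to0$.
\end{proof}

\begin{corollary}\label{cor-dist}
Under the hypotheses of Theorem~\ref{thm-main}, $\dist(x^n,\Sol)\to0$.
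\end{corollary}

\begin{proof}
The set $\Sol$ is closed. Let $z^n$ be a point of $\Sol$ nearest to $x^n$, and
put $a_n:=\|x^n-z^n\|^2$. The points $z^n$ lie in a compact subset of $\Sol$,
so $g(z^n)$ stays between two positive constants. Since
$a_{n+1}\le\|x^{n+1}-z^n\|^2$, Lemma~\ref{lem-step} gives
\[
2g(z^n)(\theta_n-\theta^*)+\frac{\rho}{\eta_n}\|Ty^n-y^n\|^2
\le\frac{a_n-a_{n+1}}{\eta_n}+B\eta_n\qquad(n\ge2).
\]
Along a slow set $J$ we therefore have $Ty^n-y^n\to0$ and
$\limsup\theta_n\le\theta^*$. As in Theorem~\ref{thm-main}, every cluster point
of the bounded sequence $\{x^n\}_{n\in J}$ lies in $\Sol$, so $a_n\to0$ along
$J$. By \eqref{sqne},
$\sqrt{a_{n+1}}\le\|y^n-z^n\|\le\sqrt{a_n}+\sqrt B\,\eta_n$, and
Lemma~\ref{lem-slow} applies.
\end{proof}

\subsection{Convergence of the Strongly Convex Case}\label{sec-strong}

The adaptive variant of \cite{PN25} shortens each direction to length at most
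one.

\begin{algo}[AFSSM]
With $x^1$, $\eta_n$, $\theta_n$ and $d^n$ defined as for the FSSM, compute
\[
\mu_n:=\max\{1,\|d^n\|\},\qquad
u^n:=x^n-\frac{\eta_n}{\mu_n}d^n,\qquad
x^{n+1}:=Tu^n.
\]
\end{algo}

The next result is \cite[Theorem~11]{PN25}. No bound on the iterates or on the
directions is assumed.

\begin{theorem}\label{thm-adaptive}
Let $T$ satisfy the demi-closedness principle, let $f$ be $\sigma$-strongly
convex with $\sigma>0$, and let $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$.
Then \eqref{P} has exactly one solution, and every AFSSM sequence converges to
it.
\end{theorem}

\begin{proof}
If $x$ is the midpoint of two fixed points, then by \eqref{sqne} the point $Tx$
is no farther from either of them than $x$ is, so $Tx=x$. The strongly convex
function $f-\theta^*g$ is nonnegative on $\fix T$ and vanishes on $\Sol$. It
would be negative at the midpoint of two distinct solutions. Hence $\Sol$
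consists of one point $z$.

Put $a_n:=\|x^n-z\|^2$ and $\lambda_n:=\eta_n/\mu_n$. For $n\ge2$,
Proposition~\ref{prop-convex}, applied to $f-\theta_ng$, gives
\[
\langle d^n,z-x^n\rangle\le f(z)-\theta_ng(z)-\tfrac\sigma2a_n
\le f(z)-\tfrac\sigma2a_n.
\]
For large $n$ we have $\sigma\lambda_n\le1$, and so
\[
a_{n+1}\le\|u^n-z\|^2
\le(1-\sigma\lambda_n)a_n+2\lambda_nf(z)+\eta_n^2
\le\max\{a_n,\,2f(z)/\sigma\}+\eta_n^2.
\]
Since $\sum\eta_n^2<\infty$, the sequence $\{x^n\}$ is bounded.

Lemma~\ref{lem-step} with $\lambda=\lambda_n$ gives, for $n\ge2$,
\begin{equation}\label{key2}
\frac{2g(z)}{\mu_n}(\theta_n-\theta^*)+\frac{\rho}{\eta_n}\|Tu^n-u^n\|^2
\le\frac{a_n-a_{n+1}}{\eta_n}+\eta_n.
\end{equation}
Let $J$ be a slow set, and suppose that $x^n\to\bar x$ along an infinite set
$J'\subset J$. The first term in \eqref{key2} is at least $-2g(z)\theta^*$, so
$Tu^n-u^n\to0$ along $J'$. Since $\|u^n-x^n\|\le\eta_n$, we get
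$\bar x\in\fix T$. Consequently $\theta_n\to f(\bar x)/g(\bar x)$ along $J'$,
and $\mu_n$ is bounded on $J'$ by Proposition~\ref{prop-convex}. Now
\eqref{key2} forces $f(\bar x)/g(\bar x)\le\theta^*$, that is, $\bar x=z$.
Thus $a_n\to0$ along $J$. Since $\sqrt{a_{n+1}}\le\sqrt{a_n}+\eta_n$,
Lemma~\ref{lem-slow} yields $x^n\to z$.
\end{proof}

\section{Examples and Scope of the Results}\label{sec-examples}

\subsection{Bounded Iterates with Unbounded Directions}\label{sec-B}

We first show that $B<\infty$ cannot be omitted. On $\R$, take
\[
Ty=\frac{y}{\sqrt{1+y^2}},\qquad f\equiv1,\qquad g(x)=1-x^2,\qquad
\eta_n=\frac1{2n},\qquad x^1=\frac{\sqrt8}{3}.
\]
Then $\im T=(-1,1)$ and $\fix T=\Sol=\{0\}$. Because $Ty$ lies between $0$ and
$y$, inequality \eqref{sqne} holds with $\rho=1$. The operator $T$ is
continuous, so it satisfies the demi-closedness principle. Assumptions (A2) and
(A3) hold, and the iterates are bounded. Thus every printed hypothesis of
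\cite[Theorem~7]{PN25} is met.

Here $y^n=(1-\theta_n/n)x^n$ and $|x^n|^2=1-1/\theta_n$, so
\[
\theta_{n+1}=1+|y^n|^2
=1+\Big(1-\frac1{\theta_n}\Big)\Big(\frac{\theta_n}{n}-1\Big)^2.
\]
We have $\theta_1=9$, and $\theta_n\ge9n^2$ implies
$\theta_{n+1}\ge\frac89(8n)^2\ge36n^2\ge9(n+1)^2$. Hence $\theta_n\to\infty$
and $|x^n|\to1$. No subsequence converges to the solution.

The next proposition shows that $B=\infty$ always leads to such a failure.

\begin{proposition}\label{prop-nec}
Let $T$ satisfy the demi-closedness principle, and let $\eta_n\to0$. If a
bounded FSSM sequence has a cluster point in $\fix T$, then $B<\infty$.
\end{proposition}

\begin{proof}
Let $K$ be the closure of the set of iterates, and put
$\delta(x):=\dist(x,\fix T)$. The compact set $K\cap\{g\le0\}$ does not meet
the closed set $\fix T$. So, for some $\varepsilon>0$, the function $g$ is
positive on the compact set $K\cap\{\delta\le\varepsilon\}$. By
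Proposition~\ref{prop-convex}, $\theta_n$ and $d^n$ are bounded on
$I:=\{n:\delta(x^n)\le\varepsilon\}$. This set is infinite by hypothesis, and
it suffices to show that it contains all large $n$.

Otherwise, there are infinitely many $n\in I$ with $n+1\notin I$. Along these
indices $y^n-x^n\to0$. Applying \eqref{sqne} with a fixed point nearest to
$y^n$, we get
\[
\rho\|Ty^n-y^n\|^2\le\delta(y^n)^2-\delta(x^{n+1})^2
\le(\varepsilon+\|y^n-x^n\|)^2-\varepsilon^2\to0.
\]
Along a further subsequence, $y^n$ and $x^{n+1}=Ty^n$ thus have a common limit,
which lies in $\fix T$ by demi-closedness. This contradicts
$\delta(x^{n+1})>\varepsilon$.
\end{proof}

Therefore Theorem~\ref{thm-main} covers every sequence that satisfies the
printed hypotheses of \cite[Theorem~7]{PN25} and for which its conclusion is
true.

\subsection{Minimizing a Sum of Two Ratios}

To minimize $\sum_{i=1}^mf_i/g_i$ over $\bigcap_i\fix T_i$, the incremental
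method of \cite{PN25} sets $x^{0,n}:=x^n$, computes
\[
x^{i,n}:=T_i\Big(x^{i-1,n}-\eta_nf_i'(x^{i-1,n})
-\eta_n\frac{f_i(x^n)}{g_i(x^n)}h_i'(x^{i-1,n})\Big)
\qquad(i=1,\dots,m),
\]
and puts $x^{n+1}:=x^{m,n}$. Here $f_i'$ and $h_i'$ are subgradients of $f_i$
and $-g_i$. According to \cite[Theorem~16]{PN25}, bounded iterates have a
subsequence converging to a solution. That statement cannot be proved, as the
following example shows.

Let $k=1$ and $m=2$, let $T_1=T_2$ be the projection onto $[-1,1]$, and take
\[
f_1(x)=1+x,\quad f_2(x)=1-x,\quad g_1\equiv1,\quad g_2\equiv2,\quad
\eta_n=\frac1n,\quad x^1=0.
\]
Assumptions (B1)--(B3) of \cite{PN25} hold with $N=1$ and $M=3$. Each cycle
moves from $0$ to $-\eta_n$ and back, so $x^n=0$ for all $n$. The objective,
however, is $(3+x)/2$, and its only minimizer on $[-1,1]$ is $-1$. The reason is
that the $i$th direction is $g_i$ times the derivative of $f_i/g_i$, so the
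method gives the two ratios unequal weights.

\section{Concluding Remarks}

The convergence of the FSSM follows from inequality \eqref{key}, read along one
subsequence: its first term gives optimality and its second gives feasibility.
For bounded iterates, vanishing nonsummable step sizes and an operator
satisfying the demi-closedness principle, there are exactly two possibilities.
Either $B<\infty$ and every cluster point solves \eqref{P}, or $B=\infty$ and no
cluster point is feasible. We have not addressed whether the iterates converge
to a single point when \eqref{P} has several solutions.

\end{document}
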